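\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{On tail-robust autocovariance matrix estimation for high-dimensional time series with an arbitrary time-varying mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies max-norm estimation of the autocovariance matrices of a heavy-tailed, high-dimensional, nonlinear and nonstationary time series. Xu, Guerrier, Li and Ke obtained the rate $(\log n)\sqrt{(\log d)/n}$ under geometric functional dependence, four moments and a constant mean. We remove the assumption on the mean, require only $q>2$ moments, and allow adversarial outliers. Our estimator truncates products of differenced observations at levels that decrease geometrically with the lag. It satisfies an exponential deviation bound for every mean path. The bound contains no factor $\log n$ in its stochastic term, and the mean enters through one explicit functional. We prove a matching minimax lower bound for every prescribed distribution of the sizes of the mean increments, and the estimator does not need to know that distribution. In particular, over $\ell_u$-balls of increments, temporal dependence has no effect on the rate when $u<2$, and costs an exact power of a logarithm when $u\ge2$. For $\beta$-H\"older trends, the exact price of the unknown mean is $(\log n/n)^{2\beta}$.
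\end{abstract}

\noindent\textbf{MSC:} Primary 62M10; secondary 62C20, 62G35.\\
\textbf{Keywords:} difference-based estimation, heavy tails, minimax rate, time series, trend.

\section{Introduction}

Many procedures for high-dimensional time series begin with an estimate of an autocovariance matrix that is accurate in every entry. When the $d$ coordinates have only a few finite moments, the sample autocovariance provides such an estimate only for $d$ growing polynomially with the sample size $n$. For independent data, tail-robust mean estimators \cite{catoni,devroye} overcome this difficulty. Applied entry by entry, they give the max-norm rate $\sqrt{(\log d)/n}$ under four moments \cite{avella,ke}.

Temporal dependence was brought into this theory by Zhang \cite{zhang}, who adapted the Bernstein inequality of Merlev\`ede et al.\ \cite{mpr} to the functional dependence measure of Wu \cite{wu}. Liu and Zhang \cite{liuzhang} sharpened the inequality for linear processes. Recently, Xu et al.\ \cite{xu} treated nonlinear and nonstationary processes. Their Theorem 3.3 assumes a constant mean, a bound $\omega_4$ on the $L_4$-norms, and a finite geometric dependence norm $\|\bm X_\cdot\|_4$. It states that an element-wise truncated estimator of the lag-$\ell$ autocovariance matrix has max-norm error at most a constant times
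\begin{equation}\label{eq:old}
\|\bm X_\cdot\|_4\,\omega_4\,(\log n)\sqrt{\frac{t+2\log d}{n}}
\end{equation}
with probability at least $1-4e^{-t}$. The constant mean is essential there. A single unit shift in the middle of the sample biases the estimator by about $1/4$. Thus trends, seasonal patterns and level shifts are not covered.

The classical way to handle an unknown mean is to take differences. Hall and Van Keilegom \cite{hall} did so for smooth trends. Tecuapetla-G\'omez and Munk \cite{munk} obtained root-$n$ consistency for $m$-dependent Gaussian errors and step signals with separated jumps and quadratic variation $o(\sqrt n)$. Further developments concern locally stationary errors \cite{cui}, microstructure noise \cite{linton}, and long-run variances in low and high dimensions \cite{chan,feng}. These methods are built on untruncated quadratic forms and are not designed for exponential deviation bounds under heavy tails. The closest minimax results we know concern independent errors. Wang et al.\ \cite{wang} showed that a $\beta$-H\"older mean contributes $n^{-2\beta}$ to the error of variance estimation. Comminges et al.\ \cite{comminges} found the rate $n^{-1/2}\vee(J/n)^{1-2/q}$ for a $J$-sparse mean and polynomial tails of index $q$.

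This paper gives an error bound for every mean path, under the dependence condition of \cite{xu} and $q>2$ moments. For four moments and a constant mean, it is \eqref{eq:old} without the factor $\log n$. In general the mean contributes one additional term, which is an explicit functional of its increments. We show that this functional determines the minimax rate over every class of means defined by a monotone condition on the sizes of the increments that ignores their order. One estimator is optimal over all these classes, and also over H\"older classes.

Section \ref{sec:pre} introduces the model, the functional and a concentration inequality. Section \ref{sec:est} constructs the estimator and states its error bound. Section \ref{sec:low} gives the matching lower bounds and examples, and Section \ref{sec:con} concludes. All proofs are in the supplementary material that follows.

\subsection{Notation}

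Let $[n]=\{1,\dots,n\}$. Intervals used as index sets contain only integers. We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. Put $y_+=y\vee0$ and $\psi_\tau(y)=\sign(y)(|y|\wedge\tau)$. Unless stated otherwise, the constants $C,C_1,\dots$ and those hidden in $\lesssim$ and $\asymp$ depend only on the parameters $(q,c,\kappa,s)$ introduced below.

\section{Preliminary}\label{sec:pre}

Let $\{\epsilon_i\}_{i\in\mathbb Z}$ be iid random elements and $\mathcal F_i=\sigma(\dots,\epsilon_{i-1},\epsilon_i)$. Consider
\[
\bm X_i=(X_{i,1},\dots,X_{i,d})^\intercal=G_i(\dots,\epsilon_{i-1},\epsilon_i),
\]
where the measurable maps $G_i$ may vary with $i$. The means $\mu_{i,j}=\E X_{i,j}$ are finite and otherwise unrestricted. We call $\mu^{(j)}=(\mu_{i,j})_{i\in[n]}$ the mean path of coordinate $j$. For $0\le\ell<n$, the target is
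\[
\bm\Sigma_\ell=\big(\gamma_{\ell,(jk)}\big)_{j,k\in[d]},\qquad
\gamma_{\ell,(jk)}=\frac1{n-\ell}\sum_{i=\ell+1}^n\cov(X_{i-\ell,j},X_{i,k}).
\]
For a constant mean, this is the target of \cite{xu}.

\subsection{Functional dependence measure}

For $\mathcal N\subset\mathbb Z$, let $\E_{\mathcal N}$ denote conditional expectation given $\{\epsilon_i\}_{i\in\mathcal N}$, with $\E_\emptyset=\E$.

\begin{assumption}\label{as:dep}
There are $q>2$ and $K,c>0$ such that, for all $i\in\mathbb Z$, $j\in[d]$ and integers $N\ge0$,
\begin{equation}\label{eq:dep}
\|X_{i,j}-\E_{(i-N,i]}X_{i,j}\|_q\le Ke^{-cN}.
\end{equation}
\end{assumption}

The case $N=0$ bounds the central moments. Throughout, we put
\[
p=(q/2)\wedge2,\qquad \alpha=1-1/p=(1/2)\wedge(1-2/q).
\]
To compare with \cite{xu}, let $X_{i,j,\{i-N\}}$ be $X_{i,j}$ with $\epsilon_{i-N}$ replaced by an independent copy. Define
\[
\delta_{N,q}=\sup_{i,j}\|X_{i,j}-X_{i,j,\{i-N\}}\|_q,\quad
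\|\bm X_\cdot\|_q=\sup_{N\ge0}e^{cN}\sum_{m\ge N}\delta_{m,q},\quad
\omega_q=\sup_{i,j}\|X_{i,j}\|_q.
\]

\begin{lemma}\label{lem:rel}
If $\omega_q$ and $\|\bm X_\cdot\|_q$ are finite, then Assumption \ref{as:dep} holds with $K^2=2\omega_q\|\bm X_\cdot\|_q$ and with $c/2$ in place of $c$. Conversely, Assumption \ref{as:dep} implies $\delta_{N,q}\le2Ke^{-cN}$ and $|\cov(X_{i-N,j},X_{i,k})|\le K^2e^{-cN}$.
\end{lemma}

\subsection{Differencing and the effects of a time-varying mean}

Fix an order $\kappa\ge1$ and a period $s\ge1$, both integers, and assume $n\ge2s\kappa$. The basic case is $\kappa=s=1$. Let $B$ be the backshift operator, $(Bf)_i=f_{i-1}$, and put $D=(1-B^s)^\kappa$. Finite vectors are extended by zero to sequences on $\mathbb Z$. For $f\in\mathbb R^n$, define
\[
(\nabla f)_i=(Df)_i\,\ind\{i\in I\},\qquad I=\{s\kappa+1,\dots,n\}.
\]
The operator $\nabla$ annihilates polynomials of degree less than $\kappa$ and $s$-periodic sequences. We refer to the entries of $\nabla f$ as the increments of $f$.

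Let $\varphi(0)=0$ and
\[
\varphi(y)=y\Big(1+\frac{\log(1/y)}{2\kappa}\Big)^{2\kappa}\quad(0<y\le1),\qquad \varphi(y)=1\quad(y>1).
\]
Differentiation shows that $\varphi$ is nondecreasing and concave. For $v\in\mathbb R^I$, define
\begin{equation}\label{eq:R}
\Phi_v(\tau)=\frac\tau n\sum_{i\in I}\varphi\Big(\frac{v_i^2}{\tau}\Big),\qquad
\mathcal R(v)=\inf_{\tau\ge1}\big\{\tau^{1-q/2}+\Phi_v(\tau)\big\}.
\end{equation}
By concavity, $\Phi_v(\tau)$ is nondecreasing in $\tau$. A large increment contributes $\tau/n$ to it, whatever its size. A small increment contributes $v_i^2/n$ times a logarithmic weight. The \emph{cost} of a path $f\in\mathbb R^n$ is
\begin{equation}\label{eq:cost}
\mathcal C(f)=\inf_{\zeta\in[-1,1]^n}\Big\{\frac{|\zeta|_2^2}{n}+\mathcal R\big(\nabla(f-\zeta)\big)\Big\}.
\end{equation}
Thus $\mathcal C(f)\le\mathcal R(\nabla f)\le2$, and $\mathcal C(f)=0$ when $\nabla f=0$.

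\subsection{Bernstein's inequality for lagged products}

The inequalities for nonlinear processes in \cite{mpr,zhang,xu} have a factor $(\log n)^2$ in the linear term. We need a version without this factor, with a separate scale for each summand, and with constants that do not depend on the lag in a product.

\begin{lemma}\label{lem:bern}
Let $L\ge0$ be an integer and $\mathcal N_{i,N}=(i-N,i]\cup(i-L-N,i-L]$. Suppose that $V_1,\dots,V_n$ satisfy $|V_i|\le M$ and
\[
\|V_i-\E_{\mathcal N_{i,N}}V_i\|_p\le\sigma_ie^{-cN}\quad\text{for all }N\ge0.
\]
Then, for every $x>0$, with probability at least $1-3e^{-x}$,
\[
\frac1n\Big|\sum_{i=1}^n(V_i-\E V_i)\Big|\le C\bigg\{\Big(\frac1n\sum_{i=1}^n\sigma_i^p\Big)^{1/p}\Big(\frac xn\Big)^{\alpha}+\frac{Mx}n\bigg\},
\]
where $C$ depends only on $c$.
\end{lemma}

\section{Robust autocovariance matrix estimation}\label{sec:est}

We allow the recorded data to contain outliers. The case $\eta=0$ below corresponds to clean data.

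\begin{assumption}\label{as:con}
We observe $\widetilde{\bm X}_1,\dots,\widetilde{\bm X}_n$. For some $\eta\in[0,1]$ and every $j\in[d]$, we have $\widetilde X_{i,j}\ne X_{i,j}$ for at most $\eta n$ indices $i$. The positions and values of these entries may depend on the whole process.
\end{assumption}

The estimators are defined for $K=1$. In general, one applies them to $\widetilde{\bm X}_i/K$ and multiplies the result by $K^2$.

\subsection{Lag-wise truncated estimator}

For a robustification parameter $\tau\ge1$, put
\[
h=1+\Big\lfloor\frac{q\log\tau}{2c}\Big\rfloor,\qquad a=\frac{c}{3qs\kappa}.
\]
For $0\le m\le2\kappa(h-1)$, define weights $w_m$, lags $L_m$ and truncation levels $\tau_m$ by
\[
\sum_mw_mz^m=(1+z+\dots+z^{h-1})^{2\kappa},\qquad L_m=\ell+s(\kappa+m),\qquad \tau_m=\tau e^{-aL_m}.
\]
Let $(U_{i,j})_i=\nabla(\widetilde X_{i,j})_{i\in[n]}$ be the differenced data. If $\ell\le h\wedge(n/2)$, set
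\begin{equation}\label{eq:est}
\widehat\gamma_{\ell,(jk)}(\tau)=\frac{(-1)^\kappa}{n-\ell}\sum_mw_m\sum_{i\in I}\psi_{\tau_m}\big(U_{i-L_m,j}\,U_{i,k}\big).
\end{equation}
Otherwise, set $\widehat\gamma_{\ell,(jk)}(\tau)=0$.

For $\kappa=s=1$ and clean data, the untruncated version of \eqref{eq:est} is, up to end effects, the average of $-(X_{i-\ell,j}-X_{i-\ell-h,j})(X_{i+h,k}-X_{i,k})$. This is a statistic of the type introduced by Li and Linton \cite{linton}. We expand it into products of single increments and truncate each product at its own level. Lower levels are affordable at long lags because the two factors are then nearly independent, and a product of independent factors has $q$ moments rather than $q/2$. The geometric decrease of the levels produces the function $\varphi$.

\begin{theorem}\label{thm:fixed}
Suppose Assumptions \ref{as:dep} and \ref{as:con} hold with $K=1$. Fix $0\le\ell<n$, $j,k\in[d]$ and $\zeta,\zeta'\in[-1,1]^n$. Put $v=\nabla(\mu^{(j)}-\zeta)$ and $v'=\nabla(\mu^{(k)}-\zeta')$. Let $\tau,x\ge1$ satisfy $(x/n)^\alpha\le\tau^{1-q/2}$. Then, with probability at least $1-(6\kappa+8)e^{-x}$,
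\[
\big|\widehat\gamma_{\ell,(jk)}(\tau)-\gamma_{\ell,(jk)}\big|\le C_1\Big\{\tau^{1-q/2}+\eta\tau+\Phi_v(\tau)+\Phi_{v'}(\tau)+\frac{|\zeta|_2^2+|\zeta'|_2^2}n\Big\},
\]
where $C_1\ge1$ depends only on $(q,c,\kappa,s)$.
\end{theorem}

\subsection{Data-driven choice of the robustification parameter}

The best $\tau$ depends on the mean paths and on $\eta$. We select it for each entry by Lepski's method \cite{lepski}. Given $t\ge1$, let
\[
x_0=t+2\log d+\log(12\kappa+16),\qquad r_g=2^g(x_0/n)^\alpha\quad(g=0,1,\dots).
\]
Let $\bar g$ be the first $g$ with $r_g>1$. For a fixed entry $(j,k)$, put $\widehat\gamma^{(g)}=\widehat\gamma_{\ell,(jk)}(r_g^{-2/(q-2)})$ for $g<\bar g$, and put $\widehat\gamma^{(\bar g)}=0$. Define
\[
\widehat g=\min\big\{g\le\bar g:\ |\widehat\gamma^{(g)}-\widehat\gamma^{(g')}|\le8C_1r_{g'}\text{ for all }g'\in[g,\bar g]\big\}.
\]
The final estimator is $\widehat{\bm\Sigma}_\ell=(\widehat\gamma_{\ell,(jk)})_{j,k\in[d]}$, where $\widehat\gamma_{\ell,(jk)}=\widehat\gamma^{(\widehat g)}$.

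\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:dep} and \ref{as:con} hold, and let the mean paths be arbitrary. For every $0\le\ell<n$ and $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
\big\|\widehat{\bm\Sigma}_\ell-\bm\Sigma_\ell\big\|_{\max}\le CK^2\bigg\{\Big(\frac{t+\log d}n\Big)^{\alpha}+\eta^{1-2/q}+\max_{j\in[d]}\mathcal C\big(\mu^{(j)}/K\big)\bigg\}.
\end{equation}
On the same event, the error of each entry $(j,k)$ obeys this bound with the maximum taken only over the coordinates $j$ and $k$.
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem 3.3 of \cite{xu}, we have $q=4$, $\eta=0$ and zero costs. By Lemma \ref{lem:rel}, the bound \eqref{eq:main} is then a constant times
\[
\|\bm X_\cdot\|_4\,\omega_4\sqrt{(t+\log d)/n},
\]
which improves \eqref{eq:old} by the factor $\log n$. Adding to each coordinate a polynomial of degree less than $\kappa$ and an $s$-periodic sequence, of any size, leaves our estimator unchanged.
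\end{remark}

\begin{remark}
The estimator takes $\mathcal O(d^2n\log^2n)$ operations and uses no information about the mean paths or $\eta$. It does use values $(q,K,c)$ for which Assumption \ref{as:dep} holds. The constant-mean estimator of \cite{xu} does not use $c$. Proposition \ref{prop:c} shows that some knowledge of $c$ is unavoidable for a bound such as \eqref{eq:main}.
\end{remark}

\section{Minimax optimality}\label{sec:low}

In this section, $K=1$, the lag $\ell$ is fixed, and constants may also depend on $\ell$. We assume $n\ge2\ell$, $t\ge2$ and $t+\log d\le n$.

For $\mathcal M\subset\mathbb R^n$, let $\mathcal P(\mathcal M)$ be the collection of models that satisfy Assumptions \ref{as:dep} and \ref{as:con} and have all their mean paths in $\mathcal M$. The minimax error at confidence level $1-e^{-t}$ is
\[
\mathfrak r(\mathcal M)=\inf\Big\{\rho>0:\ \text{some estimator }\check{\bm\Sigma}\text{ satisfies }\sup_{\mathcal P(\mathcal M)}\Prob\big(\|\check{\bm\Sigma}-\bm\Sigma_\ell\|_{\max}>\rho\big)\le e^{-t}\Big\}.
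\]
For $v\in\mathbb R^I$, consider the paths whose sorted absolute increments are dominated by the sorted absolute entries of $v$:
\[
\mathcal M(v)=\big\{f\in\mathbb R^n:\ \card\{i:|(\nabla f)_i|>y\}\le\card\{i:|v_i|>y\}\text{ for all }y\ge0\big\}.
\]
Write $r_*=\{(t+\log d)/n\}^\alpha+\eta^{1-2/q}$.

\begin{theorem}\label{thm:low}
For every $v\in\mathbb R^I$, we have $\mathfrak r(\mathcal M(v))\asymp r_*+\mathcal R(v)$. More generally, for every nonempty $\mathcal V\subset\mathbb R^I$,
\[
\mathfrak r\Big(\bigcup_{v\in\mathcal V}\mathcal M(v)\Big)\asymp r_*+\sup_{v\in\mathcal V}\mathcal R(v).
\]
The constants do not depend on $v$ or $\mathcal V$, and $\widehat{\bm\Sigma}_\ell$ attains all these rates.
\end{theorem}

The lower bound uses a noise whose sample paths are admissible means. Confounding a random mean with noise is a device used for independent errors in \cite{wang,comminges}. Under dependence, the noise can be spread over time. We use increments of size about $2^{-g}\sqrt\tau$ to build bumps of width proportional to $g+1$, and we superpose all scales $g$. These widths account for the logarithmic weight in $\varphi$.

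\begin{corollary}\label{cor:ex}
Let $0<\varrho\le1/2$. The following rates hold, and $\widehat{\bm\Sigma}_\ell$ attains each of them. The constants may depend on $u$ and $\beta$.
\begin{enumerate}
\item[(a)] Let $\mathcal M=\{f:(n^{-1}\sum_i|(\nabla f)_i|^u)^{1/u}\le\varrho\}$, with the usual convention for $u=\infty$. Then
\[
\mathfrak r(\mathcal M)\asymp r_*+\begin{cases}\varrho^{\,u(q-2)/(q-u)},&0<u<2,\\ \varrho^2\log^{2\kappa}(1/\varrho),&2\le u\le\infty.\end{cases}
\]
\item[(b)] Let $\mathcal M$ consist of the paths with at most $J$ nonzero increments, where $J\in[n]$. Then $\mathfrak r(\mathcal M)\asymp r_*+(J/n)^{1-2/q}$.
\item[(c)] Let $\mathcal M=\{f:|f_i-f_{i'}|\le\varrho|i-i'|^\beta\text{ for all }i,i'\in[n]\}$, where $0<\beta\le1$. Then $\mathfrak r(\mathcal M)\asymp r_*+\varrho^2\log^{2\beta}(1/\varrho)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $q=4$, $\kappa=s=1$ and $\eta=0$. Means of total variation at most $V\le n/2$ cost $(V/n)^{2/3}$. Hence the rate $\sqrt{(t+\log d)/n}$ is attainable exactly when $V\lesssim n^{1/4}(t+\log d)^{3/4}$. Means sampled from a $\beta$-H\"older function on $[0,1]$ correspond to $\varrho\asymp n^{-\beta}$ and cost $(\log n/n)^{2\beta}$. This exceeds the cost under independence \cite{wang} by the factor $(\log n)^{2\beta}$. In particular, root-$n$ estimation is impossible at $\beta=1/4$, even for $d=1$.
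\end{remark}

\begin{prop}\label{prop:c}
Let $d=K=1$, $\ell=\eta=0$ and $t=2$. No sequence of estimators that does not depend on $c$ satisfies the conclusion of Theorem \ref{thm:main} for all $c>0$, even if the constant may depend arbitrarily on $c$.
\end{prop}

\section{Conclusion}\label{sec:con}

Tail-robust autocovariance matrix estimation under geometric functional dependence does not require a constant mean or four moments. The lag-wise truncated estimator has an exponential deviation bound for every mean path. The functional \eqref{eq:R} gives the exact price of not knowing the mean, for every distribution of increment sizes. We have not optimized the constants, and the threshold in the selection rule would need calibration in practice. Extending the Gaussian approximation and bootstrap results of \cite{xu} to time-varying means is left open.

\appendix
\section*{Supplementary material}

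Except in the proof of Lemma \ref{lem:rel}, we take $K=1$. This loses no generality, by scaling.

\section{Auxiliary lemmas}

In the first two lemmas, $\tau\ge1$ and $\ell\le h\wedge(n/2)$. Put $\underline\tau=\tau e^{-ch/q}$.

\begin{lemma}\label{lem:w}
We have $1\le w_m\le(m+1)^{2\kappa-1}$ and $\sum_mw_m=h^{2\kappa}$. Moreover,
\[
e^{-ch}\le\tau^{-q/2},\qquad \underline\tau\asymp\tau^{1/2},\qquad \underline\tau\le\tau_m\le\tau e^{-am},
\]
and, for all $y\ge0$,
\[
\sum_mw_m\tau_m\lesssim\tau,\qquad \sum_mw_m(y\wedge\tau_m)\lesssim\tau\varphi(y/\tau).
\]
\end{lemma}

\begin{proof}
The weight $w_m$ counts the $2\kappa$-tuples in $[0,h-1]$ with sum $m$, which gives the first two claims. The next three follow from the definition of $h$ and from $m\le L_m\le3s\kappa h$. The bound on $\sum_mw_m\tau_m$ follows by summation, and it proves the last claim for $y\ge\tau$. For $0<y<\tau$, put $m^*=\lceil a^{-1}\log(\tau/y)\rceil$. Then $y\wedge\tau_m\le ye^{-a(m-m^*)_+}$. So the sum is at most $Cy(m^*+1)^{2\kappa}\lesssim\tau\varphi(y/\tau)$.
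\end{proof}

For finitely supported sequences $f,f'$, define
\[
Q(f,f')=\frac{(-1)^\kappa}{n-\ell}\sum_mw_m\sum_{i\in\mathbb Z}f_{i-L_m}f'_i,\qquad S=1+B^s+\dots+B^{s(h-1)}.
\]

\begin{lemma}\label{lem:Q}
We have
\begin{equation}\label{eq:tel}
Q(Df,Df')=\frac1{n-\ell}\sum_{\nu=0}^{2\kappa}(-1)^\nu\binom{2\kappa}\nu\sum_if_{i-\ell-\nu sh}\,f'_i.
\end{equation}
Also, $|Q(f,f')|\le2n^{-1}|S^\kappa f|_2|S^\kappa f'|_2$, $|S^\kappa f|_2\le h^\kappa|f|_2$ and $|S^\kappa Df|_2\le2^\kappa|f|_2$.
\end{lemma}

\begin{proof}
In $\ell_2(\mathbb Z)$, we have $(n-\ell)Q(f,f')=(-1)^\kappa\langle B^{\ell+s\kappa}S^{2\kappa}f,f'\rangle$, and $B$ is unitary. The adjoints of $D$ and $S$ are $(-1)^\kappa B^{-s\kappa}D$ and $B^{-s(h-1)}S$. Also $S^\kappa D=(1-B^{sh})^\kappa$. Hence
\[
(n-\ell)Q(Df,Df')=\langle B^\ell(1-B^{sh})^{2\kappa}f,f'\rangle,
\]
which is \eqref{eq:tel}. The other claims follow from the Cauchy--Schwarz and triangle inequalities.
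\end{proof}

If $W$ is a function of $\{\epsilon_i\}_{i\in\mathcal N}$, then for any exponent $u\ge1$,
\begin{equation}\label{eq:proj}
\|V-\E_{\mathcal N}V\|_u\le2\|V-W\|_u.
\end{equation}
Call $V$ \emph{regular at time $i$} if it is $\mathcal F_i$-measurable, $\|V\|_q\lesssim1$, and $\|V-\E_{(i-N,i]}V\|_q\lesssim e^{-cN}$ for all $N\ge0$. By \eqref{eq:proj}, truncation at any level preserves regularity. So does moving the time index forward by at most $s\kappa$. Consequently, if each $V_i$ is regular at time $i$, then so is each $(\nabla V)_i$.

\begin{lemma}\label{lem:prod}
Let $V$ be regular at time $i-L$ and $V'$ be regular at time $i$, where $L\ge0$. Put $V^N=\E_{(i-L-N,i-L]}V$ and $V'^N=\E_{(i-N,i]}V'$. Then, for $T>0$,
\begin{align}
\E(|VV'|-T)_+&\lesssim e^{-cL}T^{1-q/2}+T^{1-q},\label{eq:p1}\\
\|VV'\|_p&\lesssim e^{-cL}+\|V\|_p\|V'\|_p,\label{eq:p2}\\
\|VV'-V^NV'^N\|_p&\lesssim e^{-cN}.\label{eq:p3}
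\end{align}
\end{lemma}

\begin{proof}
Write $VV'=V(V'-V'^L)+VV'^L$. The first term has $L_{q/2}$-norm at most $Ce^{-cL}$. The factors of the second term are independent. So its $L_q$-norm is bounded, and its $L_p$-norm is at most $\|V\|_p\|V'\|_p$. This proves \eqref{eq:p2}. For \eqref{eq:p1}, apply $(|y|-T/2)_+\le|y|^u(T/2)^{1-u}$ to the two terms, with $u=q/2$ and $u=q$ respectively. Finally, \eqref{eq:p3} follows from H\"older's inequality, since $2p\le q$.
\end{proof}

\section{Proofs for Section \ref{sec:pre}}

\begin{proof}[Proof of Lemma \ref{lem:rel}]
We have
\[
\E_{[i-m,i]}X_{i,j}-\E_{(i-m,i]}X_{i,j}=\E_{[i-m,i]}\big(X_{i,j}-X_{i,j,\{i-m\}}\big),
\]
whose $L_q$-norm is at most $\delta_{m,q}$. Summing over $m\ge N$ and using martingale convergence bounds the left side of \eqref{eq:dep} by $\|\bm X_\cdot\|_qe^{-cN}$. It is also at most $2\omega_q$. The geometric mean of these two bounds gives the first claim.

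For the converse, $\E_{(i-N,i]}X_{i,k}$ does not involve $\epsilon_{i-N}$ and is independent of $X_{i-N,j}$. Subtract it from $X_{i,k}$, and apply the triangle inequality for the first bound and the Cauchy--Schwarz inequality for the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
The proof combines the usual expansion into finitely dependent terms (see, e.g., \cite{liuxiaowu}), the colouring argument of Janson \cite{janson}, and a Vitali-type covering.

Replace $M$ by $M\vee(\sum_i\sigma_i^p/x)^{1/p}$ and rescale. We may then assume $M=1$ and $\sum_i\sigma_i^p\le x$, and it suffices to bound the centered sum by $Cx$. For $N\ge1$, let $\xi_{i,N}=\E_{\mathcal N_{i,N}}V_i-\E_{\mathcal N_{i,N-1}}V_i$. These variables are centered, and $V_i-\E V_i=\sum_N\xi_{i,N}$ almost surely. Since $|\xi_{i,N}|\le2$ and $\|\xi_{i,N}\|_p\le\sigma_ie^{-c(N-1)}$,
\begin{equation}\label{eq:var}
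\sum_i\E\xi_{i,N}^2\le2xe^{-c(N-1)}.
\end{equation}
Let $E_{i,N}=\{|\xi_{i,N}|>N^{-3}\}$, $\xi'_{i,N}=\xi_{i,N}\ind_{E_{i,N}^c}$ and $S_N=\sum_i(\xi'_{i,N}-\E\xi'_{i,N})$. Call $i$ bad if some $E_{i,N}$ occurs, and let $H$ be the number of bad indices. We have $|\E\xi'_{i,N}|\le N^3\E\xi_{i,N}^2$ and $\sum_N|\xi'_{i,N}|\le2$. Hence \eqref{eq:var} gives
\begin{equation}\label{eq:split}
\Big|\sum_i(V_i-\E V_i)\Big|\le\Big|\sum_NS_N\Big|+4H+Cx.
\end{equation}
If $N'\le N$ and $\mathcal N_{i',N'}$ meets $\mathcal N_{i,N}$, then $i'$ is at distance less than $N$ from one of $i-L$, $i$, $i+L$. For given $(i,N)$, there are fewer than $6N$ such indices $i'$.

\medskip\noindent\textbf{Step 1: The truncated terms.}
For fixed $N$, the preceding count lets us partition $[n]$ into $6N$ classes, within each of which the sets $\mathcal N_{i,N}$ are disjoint. Apply H\"older's inequality across classes and independence within classes. Since $e^y\le1+y+y^2$ for $|y|\le1$,
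\[
\log\E e^{\pm N^2S_N/12}\le\frac1{6N}\sum_i\log\E e^{\pm N^3(\xi'_{i,N}-\E\xi'_{i,N})/2}\le N^5xe^{-c(N-1)}.
\]
The weights $1/(2N^2)$ have sum less than one, and $\sum_NS_N$ converges uniformly. H\"older's inequality with these weights gives $\log\E\exp(\pm\sum_NS_N/24)\le Cx$. Thus $|\sum_NS_N|\le Cx$ with probability at least $1-2e^{-x}$.

\medskip\noindent\textbf{Step 2: The bad indices.}
For each bad $i$, let $N_i$ be the least $N$ for which $E_{i,N}$ occurs. Go through the bad indices in order of decreasing $N_i$. Keep $i$ if $\mathcal N_{i,N_i}$ is disjoint from the sets of the indices already kept. The count above gives $H\le6\sum_{i\text{ kept}}N_i$. Therefore
\[
e^{cH/12}\le\sum_{\mathcal S}\prod_{(i,N)\in\mathcal S}e^{cN/2}\ind_{E_{i,N}},
\]
where $\mathcal S$ runs over the finite, possibly empty, families of pairs whose sets $\mathcal N_{i,N}$ are disjoint. The events in each family are independent. By Markov's inequality and \eqref{eq:var},
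\[
\E e^{cH/12}\le\prod_{i,N}\big\{1+e^{cN/2}\Prob(E_{i,N})\big\}\le\exp\Big(2x\sum_NN^6e^{cN/2-c(N-1)}\Big)\le e^{Cx}.
\]
So $H\le Cx$ with probability at least $1-e^{-x}$. Now use \eqref{eq:split}.
\end{proof}

\section{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $\gamma=\gamma_{\ell,(jk)}$ and
\[
r=\tau^{1-q/2},\qquad \Phi=\Phi_v(\tau)+\Phi_{v'}(\tau),\qquad \mathcal E=(|\zeta|_2^2+|\zeta'|_2^2)/n.
\]
Since $\alpha\le1-2/q$ and $r\le1$, we have $x/n\le r^{1/\alpha}\le\tau^{-q/2}$. Hence
\begin{equation}\label{eq:small}
h^{2\kappa}/n\lesssim\tau/n\le\tau x/n\le r.
\end{equation}
If $\ell>h$, Lemma \ref{lem:rel} gives $|\gamma|\le e^{-ch}\le r$. If $\ell>n/2$, it gives $|\gamma|\le e^{-cn/2}\lesssim n^{-\alpha}\le r$. So assume $\ell\le h\wedge(n/2)$.

For $i\in[n]$, let $Z_i=X_{i,j}-\mu_{i,j}$ and $Y_i=Z_i+\zeta_i$, and put $A=\nabla Y$. Define $Z',Y',A'$ in the same way from coordinate $k$ and $\zeta'$. These variables are all regular at their own time index. The differenced clean data are $A+v$ and $A'+v'$. We shall also use that, for $f\in\mathbb R^n$, the sequences $Df$ and $\nabla f$ differ in at most $2s\kappa$ positions.

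\medskip\noindent\textbf{Step 1: Removing outliers and large increments.}
For $i\in I$, define
\[
u_{i,m}=v_{i-L_m}\ind\{v_{i-L_m}^2\le\tau_m/4\},\qquad u'_{i,m}=v'_i\ind\{v_i'^2\le\tau_m/4\},\qquad z_{i,m}=|u_{i,m}|+|u'_{i,m}|,
\]
and
\[
P_{i,m}=(A_{i-L_m}+u_{i,m})(A'_i+u'_{i,m}),\qquad \gamma^\circ=\frac{(-1)^\kappa}{n-\ell}\sum_mw_m\sum_{i\in I}\psi_{\tau_m}(P_{i,m}).
\]
By Lemma \ref{lem:w},
\begin{equation}\label{eq:z}
\frac1n\sum_mw_m\sum_{i\in I}z_{i,m}^2\lesssim\Phi.
\end{equation}
For each $m$, the number of summands that differ between \eqref{eq:est} and $\gamma^\circ$ is at most
\[
2(\kappa+1)\eta n+\card\{i:v_i^2>\tau_m/4\}+\card\{i:v_i'^2>\tau_m/4\}.
\]
Each differs by at most $2\tau_m$. Since $\tau_m\ind\{y>\tau_m/4\}\le4(y\wedge\tau_m)$, Lemma \ref{lem:w} yields the deterministic bound
\begin{equation}\label{eq:s1}
|\widehat\gamma_{\ell,(jk)}(\tau)-\gamma^\circ|\lesssim\eta\tau+\Phi.
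\end{equation}

\medskip\noindent\textbf{Step 2: The bias.}
We have $|u_{i,m}u'_{i,m}|\le\tau_m/4$. Allot $\tau_m/4$ to each of the other three terms in the expansion of $P_{i,m}$. Use \eqref{eq:p1} for $A_{i-L_m}A'_i$, and use $(|y|-\tau_m/4)_+\le y^2/\tau_m$ for the two cross terms. As $\tau_m\gtrsim1$, this gives
\[
|\E\psi_{\tau_m}(P_{i,m})-\E P_{i,m}|\le\E(|P_{i,m}|-\tau_m)_+\lesssim e^{-cL_m}\tau_m^{1-q/2}+\tau_m^{1-q}+z_{i,m}^2.
\]
Since $a(q/2-1)\le c/6$, we have $\sum_mw_me^{-cL_m}\tau_m^{1-q/2}\lesssim r$. Also
\[
\sum_mw_m\tau_m^{1-q}\lesssim h^{2\kappa}\tau^{(1-q)/2}=rh^{2\kappa}\tau^{-1/2}\lesssim r.
\]
Put $f=\nabla\zeta$ and $f'=\nabla\zeta'$. Computing $\E P_{i,m}$ and using \eqref{eq:z}, we obtain
\[
\big|\E\gamma^\circ-\E Q(\nabla Z,\nabla Z')-\Delta\big|\lesssim r+\Phi,
\]
where
\[
\Delta=\frac{(-1)^\kappa}{n-\ell}\sum_mw_m\sum_{i\in I}(f_{i-L_m}+u_{i,m})(f'_i+u'_{i,m}).
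\]
Replacing $\nabla$ by $D$ changes $\E Q(\nabla Z,\nabla Z')$ by at most $Ch^{2\kappa}/n\lesssim r$. In \eqref{eq:tel} for $Q(DZ,DZ')$, the term $\nu=0$ has expectation $\gamma$. By Lemma \ref{lem:rel}, the other terms have expectations of size at most $Ce^{-ch}\lesssim r$. Thus $|\E Q(\nabla Z,\nabla Z')-\gamma|\lesssim r$.

To bound $\Delta$, let $\bar v_i=v_i\ind\{v_i^2\le\underline\tau/4\}$, and define $\bar v'$ likewise. A product in $\Delta$ differs from the corresponding product in $Q(f+\bar v,f'+\bar v')$ only if $z_{i,m}>\sqrt{\underline\tau}/2\gtrsim1$. In that case, both are at most $(2^\kappa+z_{i,m})^2\lesssim z_{i,m}^2$ in absolute value. So \eqref{eq:z} gives $|\Delta-Q(f+\bar v,f'+\bar v')|\lesssim\Phi$. By Lemmas \ref{lem:Q} and \ref{lem:w},
\[
|S^\kappa(f+\bar v)|_2\le2^\kappa|\zeta|_2+Ch^\kappa+h^\kappa|\bar v|_2,\qquad
h^{2\kappa}|\bar v|_2^2\le\sum_i\sum_mw_m(v_i^2\wedge\tau_m)\lesssim n\Phi.
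\]
The same bounds hold for the primed sequences. Lemma \ref{lem:Q} and \eqref{eq:small} then give $|\Delta|\lesssim\mathcal E+r+\Phi$. In summary,
\begin{equation}\label{eq:s2}
|\E\gamma^\circ-\gamma|\lesssim r+\Phi+\mathcal E.
\end{equation}

\medskip\noindent\textbf{Step 3: The leading stochastic term.}
Bounding each lag separately would lose the factor $\sum_mw_m=h^{2\kappa}$. We therefore extract a term to which the cancellation \eqref{eq:tel} applies. Let
\[
b=2^{-\kappa-1}\sqrt{\underline\tau},\qquad \bar Y_i=\psi_b(Y_i),\qquad \bar A=\nabla\bar Y,
\]
and define $\bar Y',\bar A'$ likewise. All entries of $D\bar Y$ and $D\bar Y'$ are at most $\sqrt{\underline\tau}/2$ in absolute value. Write
\begin{equation}\label{eq:dec}
\gamma^\circ=Q(\bar A,\bar A')+\frac{(-1)^\kappa}{n-\ell}\sum_mw_m\sum_{i\in I}R_{i,m},\qquad R_{i,m}=\psi_{\tau_m}(P_{i,m})-\bar A_{i-L_m}\bar A'_i.
\end{equation}
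Deterministically,
\[
|Q(\bar A,\bar A')-Q(D\bar Y,D\bar Y')|\lesssim h^{2\kappa}\underline\tau/n\lesssim\tau/n\le r.
\]
By \eqref{eq:tel}, $Q(D\bar Y,D\bar Y')$ is a combination of $2\kappa+1$ sums of products $\bar Y_{i-L}\bar Y'_i$. By \eqref{eq:p3} and \eqref{eq:proj}, Lemma \ref{lem:bern} applies to each sum with $\sigma_i\lesssim1$ and $M=b^2\le\tau$. Hence, with probability at least $1-3(2\kappa+1)e^{-x}$,
\begin{equation}\label{eq:s3}
|Q(\bar A,\bar A')-\E Q(\bar A,\bar A')|\lesssim r+(x/n)^\alpha+\tau x/n\lesssim r.
\end{equation}

\medskip\noindent\textbf{Step 4: The remainders.}
Fix $m$, and use the sets $\mathcal N_{i,N}$ with $L=L_m$. We bound $\|R_{i,m}-\E_{\mathcal N_{i,N}}R_{i,m}\|_p$ in two ways. First, $\psi_{\tau_m}$ is $1$-Lipschitz, so \eqref{eq:p3} and \eqref{eq:proj} give the bound $C(1+z_{i,m})e^{-cN}$.

Second, $|\bar A_{i-L_m}\bar A'_i+u_{i,m}u'_{i,m}|\le\tau_m$, so $\psi_{\tau_m}$ leaves this quantity unchanged. Therefore
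\[
|R_{i,m}-u_{i,m}u'_{i,m}|\le|A_{i-L_m}A'_i-\bar A_{i-L_m}\bar A'_i|+|u_{i,m}A'_i|+|u'_{i,m}A_{i-L_m}|.
\]
Since $|Y_i-\bar Y_i|\le Y_i^2/b$ and $2p\le q$, we have $\|A_i-\bar A_i\|_p\lesssim1/b$, and likewise for $A'$. Apply \eqref{eq:p2} to $(A-\bar A)_{i-L_m}A'_i$ and to $\bar A_{i-L_m}(A'-\bar A')_i$. This gives
\[
\|R_{i,m}-u_{i,m}u'_{i,m}\|_p\lesssim e^{-cL_m}+b^{-1}+z_{i,m}\lesssim e^{-am/2}+z_{i,m},
\]
where we used $b^{-1}\asymp\tau^{-1/4}\asymp(\underline\tau/\tau)^{1/2}\le e^{-am/2}$. As $u_{i,m}u'_{i,m}$ is deterministic, \eqref{eq:proj} gives the second bound $C(e^{-am/2}+z_{i,m})$.

Take the geometric mean of the two bounds, and set $R_{i,m}=\sigma_i=0$ for $i\notin I$. Lemma \ref{lem:bern} then applies with $c/2$ in place of $c$, with $M=2\tau_m$, and with
\[
\sigma_i^2\lesssim e^{-am/2}+z_{i,m}+z_{i,m}^2\qquad(i\in I).
\]
Since $p\le2$ and $w_m\ge1$, \eqref{eq:z} implies
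\[
\Big(\frac1n\sum_i\sigma_i^p\Big)^{1/p}\lesssim e^{-am/4}+\Phi^{1/4}+\Phi^{1/2}.
\]
Use the lemma at level $x+m\le(m+1)x$, and take a union bound over $m$. With probability at least $1-5e^{-x}$,
\begin{align*}
\frac1n\sum_mw_m\Big|\sum_i(R_{i,m}-\E R_{i,m})\Big|
&\lesssim r\sum_mw_m(m+1)\big(e^{-am/4}+\Phi^{1/4}+\Phi^{1/2}\big)\\
&\lesssim r+rh^{2\kappa+1}\big(\Phi^{1/4}+\Phi^{1/2}\big)\\
&\lesssim r+\Phi+(rh^{2\kappa+1})^{4/3}+(rh^{2\kappa+1})^2\lesssim r+\Phi.
\end{align*}
The first inequality uses $(x/n)^\alpha\le r$ and $\tau_mx/n\le re^{-am}$. The third is Young's inequality, and the last uses $h\lesssim1+\log(1/r)$. Combining this bound with \eqref{eq:s1}--\eqref{eq:s3} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $(j,k)$, write $\gamma=\gamma_{\ell,(jk)}$, and put
\[
\rho=r_0+\eta^{1-2/q}+\mathcal C(\mu^{(j)})+\mathcal C(\mu^{(k)}).
\]
As $r_0>0$, there are $\zeta\in[-1,1]^n$ and $T\ge1$ such that
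\[
|\zeta|_2^2/n+T^{1-q/2}+\Phi_v(T)\le\rho,\qquad v=\nabla(\mu^{(j)}-\zeta).
\]
Choose $\zeta'$ and $T'$ in the same way for coordinate $k$.

Suppose $g<\bar g$ and $r_g\ge\rho$, and let $\tau=r_g^{-2/(q-2)}$. Then $1\le\tau\le T\wedge T'$, so $\Phi_v(\tau)\le\Phi_v(T)$ and $\Phi_{v'}(\tau)\le\Phi_{v'}(T')$. Also $\eta\le r_g^{q/(q-2)}$, so $\eta\tau\le r_g$. Apply Theorem \ref{thm:fixed} with $x=2^{g/\alpha}x_0\ge x_0+g$. A union bound shows that, outside an event of probability at most $(12\kappa+16)e^{-x_0}=e^{-t}/d^2$,
\[
|\widehat\gamma^{(g)}-\gamma|\le4C_1r_g
\]
for all such $g$. This also holds for $g=\bar g$, because $|\gamma|\le1<r_{\bar g}$.

Let $g^*$ be the smaller of $\bar g$ and the first $g$ with $r_g\ge\rho$. Then $r_{g^*}\le2\rho$. On the good event, the triangle inequality gives $\widehat g\le g^*$. Hence
\[
|\widehat\gamma^{(\widehat g)}-\gamma|\le8C_1r_{g^*}+4C_1r_{g^*}\le24C_1\rho.
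\]
Take a union bound over $(j,k)$, and note that $x_0\lesssim t+\log d$.
\end{proof}

\section{Proofs for Section \ref{sec:low}}

\begin{lemma}\label{lem:conf}
Suppose a model in $\mathcal P(\mathcal M)$ has $\gamma_{\ell,(11)}=\gamma>0$. Suppose also that, with probability at least $1/2$, the observed paths of all its coordinates lie in $\mathcal M$. Then $\mathfrak r(\mathcal M)\ge\gamma/2$.
\end{lemma}

\begin{proof}
A deterministic sequence with coordinate paths in $\mathcal M$ is itself a model in $\mathcal P(\mathcal M)$, with $\bm\Sigma_\ell=\bm0$. Suppose an estimator achieves an error $\rho<\gamma/2$. On each such sequence, its $(1,1)$ entry is at most $\rho$ with probability at least $1-e^{-2}$. Under the given model, its error therefore exceeds $\rho$ with probability at least $(1-e^{-2})/2>e^{-t}$. This is a contradiction.
\end{proof}

Let $\chi(y)=\{y(1-y)\}_+^{\kappa+1}$ and $m_0=8(\ell+s\kappa)$. For an integer $m\in[m_0,n]$ and $\pi\in(0,1]$, define the \emph{bump process}
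\[
V_i=\sum_{\nu=0}^{\lfloor n/m\rfloor-1}\xi_{\nu m}\,\chi(i/m-\nu).
\]
Here the $\xi_i$ are iid and symmetric on $\{0,\pm1\}$, with $\Prob(\xi_i\ne0)=\pi$.

\begin{lemma}\label{lem:bump}
The following hold with constants that depend only on $(\kappa,s)$.
\begin{enumerate}
\item[(i)] $V_i$ is a centered function of $\xi_{i-m+1},\dots,\xi_i$, and $\|V_i\|_q\le\pi^{1/q}$.
\item[(ii)] $(n-\ell)^{-1}\sum_{i=\ell+1}^n\E V_{i-\ell}V_i\gtrsim\pi$.
\item[(iii)] $|(\nabla V)_i|\lesssim m^{-\kappa}$ and $|V_i-V_{i'}|\lesssim1\wedge(|i-i'|/m)$.
\item[(iv)] With probability at least $1-e^{-n\pi/(3m)}$, the sequence $\nabla V$ has at most $4n\pi$ nonzero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
At each time at most one bump is nonzero, and $0\le\chi\le1$. This gives (i). For each $\nu$, there are at least $m/4$ integers $i$ with $3/8\le i/m-\nu\le3/4$. For these, both $i/m-\nu$ and $(i-\ell)/m-\nu$ lie between $1/4$ and $3/4$. All terms in (ii) are nonnegative and $\lfloor n/m\rfloor\ge n/(2m)$, so (ii) follows.

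The formula for $V_i$ defines a $C^\kappa$ function of a real argument. Its derivative of order $k\le\kappa$ is bounded by $Cm^{-k}$, which gives (iii). Each nonzero bump affects at most $m+s\kappa\le2m$ increments. The number of nonzero bumps is binomial with mean at most $n\pi/m$. By Chernoff's bound, it exceeds $2n\pi/m$ with probability at most $e^{-n\pi/(3m)}$. This gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For $f\in\mathcal M(v)$, monotonicity of $\varphi$ gives $\mathcal C(f)\le\mathcal R(\nabla f)\le\mathcal R(v)$. So the upper bounds follow from Theorem \ref{thm:main}. It suffices to prove the lower bound for a single $v$. Steps 1 and 2 apply to every class $\mathcal M$ that contains zero.

\medskip\noindent\textbf{Step 1: The sampling error.}
This is a standard testing argument. Let $x=t+\log d$, and put
\[
(\pi_0,\pi_1)=\begin{cases}\big(1/2,\ 1/2-\sqrt{x/(32n)}\big),&q\ge4,\\ \big(x/(16n),\ 0\big),&q<4,\end{cases}
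\qquad b=\tfrac12e^{-c\ell}\pi_0^{-1/q}.
\]
Take $X_{i,j}=\xi_{i,j}+\xi_{i-\ell,j}$, where the $\xi_{i,j}$ are independent and symmetric on $\{0,\pm b\}$. Under $\Prob_0$, each $\xi_{i,j}$ is nonzero with probability $\pi_0$. Under $\Prob_j$, for $j\in[d]$, this probability is changed to $\pi_1$ in coordinate $j$. All these models have zero mean and satisfy Assumption \ref{as:dep}. Their targets are pairwise separated in max-norm by at least $b^2(\pi_0-\pi_1)\asymp(x/n)^\alpha$.

The $\chi^2$-divergence for one variable is $(\pi_0-\pi_1)^2/\{\pi_0(1-\pi_0)\}\le x/(8n)$. Each coordinate of the sample involves at most $2n$ variables. Hence the likelihood ratio of these variables satisfies $\E_0(d\Prob_j/d\Prob_0)^2\le e^{x/4}$.

Suppose an estimator achieves an error less than half the separation. Its success events $E_0,\dots,E_d$ under the $d+1$ models are disjoint. So $\Prob_0(E_j)\le e^{-t}/d=e^{-x}$ for some $j\ge1$. The Cauchy--Schwarz inequality gives $\Prob_j(E_j)^2\le e^{-3x/4}<1/4$, a contradiction. Thus $\mathfrak r(\mathcal M)\gtrsim(x/n)^\alpha$.

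\medskip\noindent\textbf{Step 2: The outliers.}
For $\eta>0$, use the model $\Prob_0$ in the first coordinate, with $\pi_0=\eta/4$ and the corresponding $b$. Set the other coordinates to zero. Then $\gamma_{\ell,(11)}\gtrsim\eta^{1-2/q}$. By Markov's inequality, with probability at least $1/2$ there are at most $\eta n$ nonzero observations. On this event, replace them all by zero. Lemma \ref{lem:conf} gives $\mathfrak r(\mathcal M)\gtrsim\eta^{1-2/q}$.

\medskip\noindent\textbf{Step 3: Sorting the increments by size.}
Assume $v\ne0$. The function $\Phi_v$ is continuous, positive and nondecreasing, and $\Phi_v(1)\le1$. So there is $\tau\ge1$ with $\Phi_v(\tau)=\tau^{1-q/2}$. Call this value $r$. Since $\mathcal R(v)\le2r$, it suffices to show $\mathfrak r(\mathcal M(v))\gtrsim r$. Let
\[
J_0=\card\{i:|v_i|>\sqrt\tau/2\},\qquad J_g=\card\{i:2^{-g-1}\sqrt\tau<|v_i|\le2^{-g}\sqrt\tau\}\quad(g\ge1).
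\]
With $\lambda_g=2^{-g}(g+1)^\kappa$, the equation for $\tau$ gives
\begin{equation}\label{eq:bal}
\sum_{g\ge0}J_g\lambda_g^2\asymp nr/\tau=n\tau^{-q/2}.
\end{equation}
Put
\[
m_g=m_0+\Big\lfloor\frac{(1-2/q)\log2}{2c}\,g\Big\rfloor\asymp g+1,\qquad \mathcal G=\{g:J_g\ge24(g+1)m_g\}.
\]
The indices outside $\mathcal G$ contribute at most a constant $C_2$ to the sum in \eqref{eq:bal}. If the whole sum is at most $2C_2$, then $r\lesssim n^{-(1-2/q)}\le n^{-\alpha}$, and Step 1 finishes the proof. We may therefore assume
\begin{equation}\label{eq:bal2}
\sum_{g\in\mathcal G}J_g\lambda_g^2\gtrsim nr/\tau.
\end{equation}

\medskip\noindent\textbf{Step 4: A noise whose paths are admissible means.}
For $g\in\mathcal G$ we have $m_g\le J_g\le n$. Take independent bump processes $V^{(g)}$ with parameters $m_g$ and $\pi_g=J_g/(4n)$. The innovation $\epsilon_i$ collects their variables $\xi_i$. For a small constant $\delta>0$, set
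\[
W^{(g)}_i=\delta\sqrt\tau\,2^{-g}m_g^\kappa V_i^{(g)},\qquad W_i=\sum_{g\in\mathcal G}W_i^{(g)},\qquad \bm X_i=(W_i,0,\dots,0)^\intercal.
\]

We first check Assumption \ref{as:dep}. By \eqref{eq:bal}, $\pi_g\lesssim\tau^{-q/2}\lambda_g^{-2}$. Hence $\|W_i^{(g)}\|_q\lesssim\delta\sqrt\tau\lambda_g\pi_g^{1/q}\lesssim\delta\lambda_g^{1-2/q}$. By Lemma \ref{lem:bump}(i),
\[
\|W_i-\E_{(i-N,i]}W_i\|_q\le2\sum_{g\in\mathcal G:\,m_g>N}\|W_i^{(g)}\|_q\lesssim\delta e^{-cN}\sum_{g\ge0}e^{cm_g}\lambda_g^{1-2/q}.
\]
The series converges because $e^{cm_g}\lesssim2^{(1-2/q)g/2}$. So Assumption \ref{as:dep} holds with $K=1$ when $\delta$ is small.

Next, independence, Lemma \ref{lem:bump}(ii) and \eqref{eq:bal2} give
\[
\gamma_{\ell,(11)}\gtrsim\delta^2\tau\sum_{g\in\mathcal G}\lambda_g^2\pi_g\gtrsim\delta^2r.
\]

It remains to examine the sample paths. For small $\delta$, Lemma \ref{lem:bump}(iii) gives $|(\nabla W^{(g)})_i|\le2^{-g-2}\sqrt\tau$. By Lemma \ref{lem:bump}(iv), with probability at least
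\[
1-\sum_{g\in\mathcal G}e^{-J_g/(12m_g)}\ge1-\sum_{g\ge0}e^{-2(g+1)}>1/2,
\]
each $\nabla W^{(g)}$ has at most $J_g$ nonzero entries. If $g$ is the smallest index with $(\nabla W^{(g)})_i\ne0$, summing a geometric series gives $|(\nabla W)_i|\le2^{-g-1}\sqrt\tau$. On this event, for every $y\ge0$,
\[
\card\{i:|(\nabla W)_i|>y\}\le\sum_{g:\,2^{-g-1}\sqrt\tau>y}J_g\le\card\{i:|v_i|>y\}.
\]
Thus $(W_i)_{i\in[n]}\in\mathcal M(v)$ with probability at least $1/2$. Lemma \ref{lem:conf} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
The classes in (a) and (b) are unions of classes $\mathcal M(v)$, so it suffices to evaluate $r_*+\sup_v\mathcal R(v)$. By monotonicity of the two terms in \eqref{eq:R},
\begin{equation}\label{eq:min}
\mathcal R(v)\ge\tau^{1-q/2}\wedge\Phi_v(\tau)\quad\text{for every }\tau\ge1.
\end{equation}

\medskip\noindent\textbf{Part (b) and part (a) with $u<2$.}
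Take $\tau=(n/J)^{2/q}$ in (b) and $\tau=\varrho^{-2u/(q-u)}$ in (a). In each case the claimed cost is $\tau^{1-q/2}$. The upper bounds follow from $\varphi\le1$ and from $\varphi(y)\lesssim y^{u/2}$, respectively.

For the lower bounds, if $n\tau^{-q/2}<1$, then $\tau^{1-q/2}\le n^{-\alpha}\le r_*$. Otherwise, let $v$ have $\lfloor n\tau^{-q/2}\rfloor\wedge\card(I)$ entries equal to $\sqrt\tau$ and all other entries zero. This $v$ satisfies the constraint. Since $\card(I)\ge n/2$, \eqref{eq:min} gives $\mathcal R(v)\gtrsim\tau^{1-q/2}$.

\medskip\noindent\textbf{Part (a) with $u\ge2$.}
Here $n^{-1}|v|_2^2\le\varrho^2$, so concavity gives $\Phi_v(\tau)\le\tau\varphi(\varrho^2/\tau)$. The choice $\tau^{1-q/2}=\varrho^2$ yields the upper bound. For the lower bound, take $v_i=\varrho$ for all $i\in I$. Then $\mathcal R(v)\ge\Phi_v(1)\ge\varphi(\varrho^2)/2$.

\medskip\noindent\textbf{Part (c).}
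For $f\in\mathcal M$, in this paragraph only, extend $f$ by $f_i=f_1$ for $i\le0$. Put $m=\lceil\log(1/\varrho)\rceil$, and let $\tilde f$ be the restriction to $[n]$ of $m^{-\kappa}(1+B^s+\dots+B^{s(m-1)})^\kappa f$. On $I$, we have $\nabla\tilde f=m^{-\kappa}(1-B^{sm})^\kappa f$. Therefore
\[
|f_i-\tilde f_i|\le\varrho(s\kappa m)^\beta,\qquad |(\nabla\tilde f)_i|\lesssim\varrho m^{\beta-\kappa}.
\]
If $\varrho(s\kappa m)^\beta>1$, then $\mathcal C(f)\le2\lesssim\varrho^2m^{2\beta}$. Otherwise, take $\zeta=f-\tilde f$ and $\tau^{1-q/2}=\varrho^2$ in \eqref{eq:cost} and \eqref{eq:R}. This gives
\[
\mathcal C(f)\lesssim\varrho^2m^{2\beta}+\tau\varphi(\varrho^2m^{2\beta-2\kappa}/\tau)\lesssim\varrho^2m^{2\beta}.
\]
Theorem \ref{thm:main} now yields the upper bound.

The lower bound $r_*$ follows from Steps 1 and 2 of the preceding proof. For the other term, let $m=m_0+\lfloor\log(1/\varrho)/(2c)\rfloor$. If $m>n$, then $\varrho\lesssim e^{-2cn}$, and this term is at most $Cr_*$. Otherwise, let $W=\delta\varrho m^\beta V$, where $V$ is the bump process with parameters $m$ and $\pi=1$. For small $\delta$, every path of $W$ lies in $\mathcal M$, by Lemma \ref{lem:bump}(iii). Assumption \ref{as:dep} also holds, since $2\|W_i\|_qe^{cm}\lesssim\delta\varrho^{1/2}m^\beta\lesssim\delta$. Lemmas \ref{lem:bump}(ii) and \ref{lem:conf} give $\mathfrak r(\mathcal M)\gtrsim\varrho^2m^{2\beta}$.
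\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:c}]
Suppose such estimators exist, with constants $C(c)$. Fix $\theta\ge1$, and let $n$ be large. Put $W=n^{-\alpha/4}V$, where $V$ is the bump process with $m=\lceil\theta\log n\rceil$ and $\pi=1$. The average variance of $W$ is at least $C_3n^{-\alpha/2}$. Taking $\tau^{1-q/2}=1/n$ in \eqref{eq:R} and using Lemma \ref{lem:bump}(iii), every path $f$ of $W$ satisfies
\[
\mathcal C(f)\le n^{-1}+C_4\theta^{-2\kappa}n^{-\alpha/2}.
\]
Here $C_3,C_4>0$ depend only on $(q,\kappa,s)$.

Choose $\theta$ so that $C(1)C_4\theta^{-2\kappa}\le C_3/4$. Each path, viewed as a deterministic model, satisfies Assumption \ref{as:dep} with $c=1$. So, for large $n$, the estimator computed from $W$ is at most $C_3n^{-\alpha/2}/2$ with probability at least $1-e^{-2}$.

On the other hand, $W$ has zero mean. For large $n$ it satisfies Assumption \ref{as:dep} with $c=\alpha/(8\theta)$, since $2n^{-\alpha/4}e^{cm}\le1$. So the estimator is within $\mathcal O(n^{-\alpha})$ of the average variance with probability at least $1-e^{-2}$. These two conclusions are incompatible for large $n$.
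\end{proof}

\end{document}
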